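# Linear Convergence and Batch Size Limits of Variance Reduced Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Klabjan introduced VRADAM, which runs Adam on SVRG gradients, and proved a rate $O(T^{-p})$ with $p<1$ for strongly convex finite sums. We prove that VRADAM converges linearly. We assume only smoothness and the Polyak–Łojasiewicz inequality, use no projection, and obtain a rate that is uniform in the Adam stabilizer $\epsilon\ge0$. For $N$ losses, dimension $d$ and condition number $\kappa$, each halving of the error costs $\widetilde O(N+N^{2/3}d\kappa)$ gradients, or $\widetilde O(N+\sqrt N d\kappa)$ if the losses are convex. When $\epsilon>0$, the factor $d$ disappears after an initial phase. For the original learning rates $\alpha/t$ we find the exact worst-case exponent. For non-convex problems we give matching upper and lower bounds on the number of outer iterations. They show that VRADAM with a bounded batch size and small $\epsilon$ is no faster than gradient descent in the worst case. A recursive gradient estimator removes this obstruction.

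## 1. Introduction

Let $f_1,\dots,f_N$ be differentiable losses on $\mathbb R^d$, and consider minimizing $F=\frac1N\sum_n f_n$. A mini-batch $\mathcal B$ is a list of $b$ indices, and $F^{\mathcal B}$ is the average of the corresponding losses. Indices are independent and uniform unless stated otherwise. Cost is the number of evaluations of sample gradients.

Adam (Kingma & Ba, 2015) divides a moving average of gradient estimates by the root of a moving average of their squares. Algorithm 1 writes it with the bias corrections included. Vector operations are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $0/0=0$ and $0^0=1$.

> **Algorithm 1 (General Adam).** Fix $w_1$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon\ge0$, and let
> $$p_{kj}=\frac{(1-\beta_1)\beta_1^{k-j}}{1-\beta_1^k},\qquad q_{kj}=\frac{(1-\beta_2)\beta_2^{k-j}}{1-\beta_2^k}.$$
> For $k=1,2,\dots$, receive an estimate $g_k$ and set
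> $$u_k=\frac{\sum_{j\le k}p_{kj}g_j}{\sqrt{\sum_{j\le k}q_{kj}g_j^2+\epsilon}},\qquad w_{k+1}=w_k-\alpha u_k .$$

Wang & Klabjan (2022) showed that mini-batch Adam can fail on a strongly convex problem even when $b=N-1$. Their remedy uses the SVRG estimator of Johnson & Zhang (2013).

> **Algorithm 2 (VRADAM).** In outer iteration $t=1,\dots,T$, start from $w_1=\widetilde w_t$ and take $m$ Adam steps with learning rate $\alpha_t$ and
> $$g_k=\nabla F^{\mathcal B_k}(w_k)-\nabla F^{\mathcal B_k}(\widetilde w_t)+\nabla F(\widetilde w_t).$$
> Set $\widetilde w_{t+1}=w_{m+1}$. Option (A) restarts the moving averages in each outer iteration. Option (B) continues them.

We use Option (A) unless stated otherwise, and write $w_k^{(t)}$ when the outer index matters. An outer iteration costs $N+2mb$ gradients.

For $c$-strongly convex $F$ and $\alpha_t=\alpha/t$, Wang and Klabjan add a projection and prove
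$$F(\widetilde w_T)-F^*=O(T^{-p}),\qquad\text{provided } p=\frac{2c(1-\beta_1)m\alpha}{\sqrt{9G^2+\epsilon}}<1,\tag{1}$$
where $G$ bounds the sample gradients along the iterates. This is slower than the $O(1/T)$ rate of SGD, so it does not show that the full gradients pay for themselves.

Their proof confines Adam's denominator between $\sqrt\epsilon$ and $\sqrt{9G^2+\epsilon}$. Bounds obtained in this way degenerate as $\epsilon\to0$, although $\epsilon$ is tiny in practice. We instead compare $u_k$ with $\nabla F(w_k)/\sqrt{\nabla F(w_k)^2+\epsilon}$. The resulting loss of descent is controlled uniformly in $\epsilon$.

Throughout, $\beta_1^2<\beta_2$ or $\beta_1=0$, and we put
$$K^2=\frac{1}{(1-\beta_2)(1-\beta_1^2/\beta_2)},\qquad \theta=\frac{(1-\beta_2)^{3/2}}{3000K^3}.$$
Summing a geometric series gives $\sum_j p_{kj}^2/q_{kj}\le K^2$. We use only this inequality and $K\ge1$. Our upper bounds for Option (A) therefore extend to every $\beta_1$ and every $\beta_2>0$, with $K$ depending on $m$. Complexity bounds hide constants depending on $\beta_1,\beta_2$, which we have not optimized.

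We make four contributions.

1. We prove that VRADAM converges linearly, with a gradient complexity that is uniform in $\epsilon\ge0$.
2. We replace $p$ in (1) by the sharp exponent $2cm\alpha/\sqrt\epsilon$, with no restriction on $\alpha$.
3. For non-convex problems and small $\epsilon$, we determine how the number of outer iterations depends on $m$ and $b$.
4. We show that Adam with a recursive estimator attains the $\sqrt N$ complexity at batch size one.

Section 2 discusses earlier work, and Section 3 gives the lower bound. Section 4 states a descent theorem for general Adam, which Section 5 applies to VRADAM. The appendix contains all proofs.

## 2. Literature Review

**Convergence of Adam:** Reddi et al. (2018) gave the first counterexamples. Zhang et al. (2022) proved convergence to a neighborhood of stationarity for large $\beta_2$. Dereich et al. (2025) showed that, on a quadratic with two-point data, Adam converges to the minimizer exactly when the data are symmetric. Under non-uniform smoothness and the Polyak–Łojasiewicz (PL) inequality, Vaswani et al. (2026) obtain a linear phase followed by a sublinear one.

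We borrow the view of Adam as a perturbed sign method from Balles & Hennig (2018) and Crawshaw et al. (2022). Geometric learning rates for normalized methods are classical (Goffin, 1977).

**Variance reduction:** For non-convex sums, the complexity of SVRG scales as $N^{2/3}$, even with $b=1$ (Reddi et al., 2016). The recursive estimator of Nguyen et al. (2017) gives the optimal $\sqrt N$ (Fang et al., 2018; Li et al., 2021). AdaGrad has been combined with these estimators by Dubois-Taine et al. (2021), Kavis et al. (2022) and Batardière & Kwon (2023). The last paper raises the corresponding question for Adam and RMSProp.

The closest linear convergence result is that of Li et al. (2020), who obtain an $N^{2/3}$ complexity for adaptive mirror descent with SVRG gradients. They have no momentum, need a positive lower bound on the preconditioner, and impose the PL inequality on the preconditioned gradient. Jiang et al. (2026) treat Adam-style learning rates through upper and lower bounds on the scaling factors. The variance reduced Adam of Li et al. (2023) has a complexity polynomial in the inverse stabilizer.

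Chzhen & Schechtman (2023) and Jiang et al. (2024) prove sublinear rates for variance reduced sign methods. The former point out that a constant learning rate prevents linear convergence of sign descent. We know of no earlier linear rate for a variance reduced Adam that is uniform in $\epsilon$.

## 3. Slow Examples for VRADAM with Small Batch Size

Call a problem *individually $L$-smooth* if every $\nabla f_n$ is $L$-Lipschitz. Call it *mean-square $L$-smooth* if it satisfies the weaker condition
$$\frac1N\sum_n\|\nabla f_n(w)-\nabla f_n(w')\|^2\le L^2\|w-w'\|^2\quad\text{for all }w,w'.$$
In both cases $\nabla F$ is $L$-Lipschitz.

One might expect VRADAM to inherit the efficiency of SVRG at $b=1$. The next theorem shows that it does not.

**Theorem 3.1.** *There is $c_0>0$, depending only on $\beta_1,\beta_2$, with the following property. Let $L,D,\nu>0$, $b\le c_0N$ and $0\le\epsilon\le(\nu/d)^2$. Fix learning rates $\alpha_1\ge\dots\ge\alpha_T>0$, where*
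$$T\le \frac{c_0\,dLD}{\nu^2\min\{m,\sqrt b\}}.$$
*Then there is a mean-square $L$-smooth problem with $F(\widetilde w_1)-\inf F\le D$ on which VRADAM satisfies*
$$\mathbb E\|\nabla F(w_k^{(t)})\|_1\ge\nu\qquad(t\le T,\ k\le m+1).$$
*If $\sqrt b$ is replaced by $b$ in the bound on $T$, the problem can be chosen individually $L$-smooth.*

For bounded $b$, VRADAM thus needs $\Omega(NdLD/\nu^2)$ gradients, which is the order guaranteed by gradient descent. SVRG with $b=1$ needs only $O(N+N^{2/3}dLD/\nu^2)$.

The construction adapts the rare large gradients of Reddi et al. (2018) and Wang & Klabjan (2022). Their noise is additive and is cancelled by the SVRG estimator, so we place it in the curvature. Typical batches pull the iterate back toward the snapshot. Rare batches compensate in expectation, but Adam's normalization suppresses them.

## 4. Motivation

We now ask how accurate the estimates in Algorithm 1 need to be. Define
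$$\phi(h)=\sum_{i=1}^d\frac{h_i^2}{\sqrt{h_i^2+\epsilon}},$$
which equals $\|h\|_1$ when $\epsilon=0$. For a run of $J$ steps, let
$$\Phi=\sum_{k=1}^J\phi(\nabla F(w_k)),\qquad U=\sum_{k=1}^J\|u_k\|^2 .$$
Our condition, with a parameter $\rho\ge1$, bounds the errors by the movement and descent of the run itself:
$$\sum_{k=1}^J\|g_k-\nabla F(w_k)\|^2\le(\rho L\alpha)^2U+\rho L\alpha\,(\Phi+\sqrt\epsilon\,U).\tag{2}$$

**Theorem 4.1.** *Let $\nabla F$ be $L$-Lipschitz, and let $\alpha=\theta s/(\rho L)$ with $s>0$. There is a quantity $R\ge0$, determined by the run, such that*
$$\Big|F(w_1)-F(w_k)-\alpha\sum_{j<k}\phi(\nabla F(w_j))\Big|\le\alpha R\qquad(k\le J+1),\tag{3}$$
*and such that (2) implies*
$$R\le\frac\Phi4+\frac{dJs}{14}\,\mathbf 1\{s>\sqrt\epsilon\}.\tag{4}$$
*If (2) holds in expectation, then so does (4).*

No negative power of $\epsilon$ occurs, and the last term vanishes when $s\le\sqrt\epsilon$. This suggests decreasing $s$ geometrically until it reaches $\sqrt\epsilon$, and then holding it fixed.

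## 5. Variance Reduced Adam

**Assumption 5.1.** **(1)** The problem is individually $L$-smooth. **(2)** The problem is mean-square $L$-smooth. **(3)** $F^*=\inf F$ is finite, and $\|\nabla F(w)\|^2\ge2c(F(w)-F^*)$ for all $w$, where $0<c\le L$.

Each result specifies which items it uses. Item (3) is the PL inequality, which follows from $c$-strong convexity. Put $\kappa=L/c$, and let $D>0$ be an upper bound on $F(\widetilde w_1)-\inf F$.

We first verify (2) with $\rho=m/Q$. Up to constants, $Q$ is the number of full gradient steps that one outer iteration replaces.

**Lemma 5.2.** *Let $0<Q\le m$, $0<\delta<1$ and $\ell\ge\log(2mT/\delta)$. Condition (2), with $J=m$ and $\rho=m/Q$, holds for all $T$ outer iterations in each of the following cases.*

| Case | Setting | Bound on $Q$ | Sense |
|---|---|---|---|
| (a) | Item (1), arbitrary batches | $Q\le1/2$ | surely |
| (b) | Item (1) | $Q\le\frac13\sqrt{b/\ell}$ | with probability $\ge1-\delta$ |
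| (c) | Item (1), every $f_n$ convex | $Q\le b/(24K\ell)$ | with probability $\ge1-\delta$ |
| (d) | Item (2) | $Q\le\sqrt b$ | in expectation, given the earlier outer iterations |

The following is our main result.

**Theorem 5.3.** *Assume items (1) and (3), and let $\epsilon\ge0$. Take $0<Q\le\min\{m,d\kappa\}$ as in case (a), (b) or (c), and set*
$$D_t=D\Big(1-\frac{\theta Q}{4d\kappa}\Big)^{t-1},\qquad \alpha_t=\frac{\theta Q}{mL}\max\Big\{\sqrt\epsilon,\ \frac{\sqrt{cD_t}}{d}\Big\}.$$
*Then the following statements hold surely in case (a), and with probability at least $1-\delta$ in cases (b) and (c). For every $t\le T+1$,*
$$F(\widetilde w_t)-F^*\le D_t .$$
*For every $t\le T$ with $cD_t\le\epsilon$,*
$$F(\widetilde w_{t+1})-F^*\le\Big(1-\frac14\min\Big\{1,\frac{\theta Q}{\kappa}\Big\}\Big)\big(F(\widetilde w_t)-F^*\big).$$

Case (a) gives linear convergence for every $m$ and $b$, including cyclic and reshuffled batches. Random batches yield the following complexities.

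**Corollary 5.4.** *Assume items (1) and (3). Let $0<\nu\le D/2$, put $\ell=\log\frac{10d\kappa\log(D/\nu)}{\theta\delta}$, and suppose $N\ge\ell$. For suitable $m,b$ and every $\epsilon\ge0$, VRADAM reaches $F-F^*\le\nu$ with probability at least $1-\delta$ using*
$$O\big((N+\ell^{1/3}N^{2/3}d\kappa)\log(D/\nu)\big)$$
*gradients. If every $f_n$ is convex, the bound is*
$$O\big((N+\sqrt{\ell N}\,d\kappa)\log(D/\nu)\big).$$
*Once $cD_t\le\epsilon$, each further halving of the gap costs $O(N+\ell^{1/3}N^{2/3}\kappa)$ or $O(N+\sqrt{\ell N}\kappa)$, respectively.*

These guarantees concern Adam. For convex losses they do not reach the $N+\kappa$ complexity of non-adaptive SVRG, and we do not claim that the factor $d$ in the first phase is optimal.

We next return to the schedule in (1), which needs no problem constants.

**Theorem 5.5.** *Assume items (1) and (3). Let $\alpha_t=\alpha/t$ with any $\alpha>0$, and let the batches be arbitrary. Then*
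$$F(\widetilde w_T)-F^*=\begin{cases}O\big(T^{-2cm\alpha/\sqrt\epsilon}\big),&\epsilon>0,\\ O(T^{-2}),&\epsilon=0,\end{cases}$$
*with constants independent of $T$. For $\epsilon>0$ the exponent cannot be improved.*

The upper bounds in Theorems 5.3 and 5.5 remain valid for any snapshot rule with $F(\widetilde w_{t+1})\le F(w^{(t)}_{m+1})$. Wang and Klabjan prove this inequality for their projection, so the projected algorithm is covered as well.

Without the PL inequality, we return a point $\widehat w$ drawn uniformly from the iterates $w_k^{(t)}$ with $k\le m$ and $t\le T$.

**Theorem 5.6.** *Assume item (2), and use either option. Let $\nu>0$, $Q=\min\{m,\sqrt b\}$ and $\alpha_t=\frac{\theta Q}{mL}\max\{\sqrt\epsilon,\nu/d\}$. Then*
$$T\ge\frac{4dLD}{\theta Q\nu^2}\quad\text{implies}\quad\mathbb E\|\nabla F(\widehat w)\|_1\le\nu .$$
*If $\nu\le\sqrt\epsilon$, then $T\ge4LD/(\theta Q\nu^2)$ implies $\mathbb E\|\nabla F(\widehat w)\|\le\nu$.*

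The first bound matches Theorem 3.1 in each of $d,L,D,\nu,m$ and $b$. With $m=\lceil N^{1/3}\rceil$ and $b=m^2$, the cost is $O(N+N^{2/3}dLD/\nu^2)$.

Finally, the need for large batches disappears with the recursive estimator
$$g_1=\nabla F(\widetilde w_t),\qquad g_k=g_{k-1}+\nabla F^{\mathcal B_k}(w_k)-\nabla F^{\mathcal B_k}(w_{k-1}).\tag{5}$$

**Theorem 5.7.** *With estimator (5), Theorem 5.6 holds for $Q=\min\{m,\sqrt{mb}\}$.*

Taking $b=1$ and $m=N$ gives the cost $O(N+\sqrt N\,dLD/\nu^2)$ in the $\ell_1$ norm, for every $\epsilon\ge0$. For $\nu\le\sqrt\epsilon$ it gives $O(N+\sqrt N\,LD/\nu^2)$ in the Euclidean norm, which is the optimal order for mean-square smooth sums (Fang et al., 2018; Li et al., 2021).

## A. Proofs

### A.1 Technical Lemmas

We use three published inequalities.

- **Vector Bernstein inequality** (Pinelis, 1994). Let $X_1,\dots,X_b$ be independent centered vectors with $\|X_i\|\le B$ and $\mathbb E\|X_i\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$,
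$$\Big\|\frac1b\sum_iX_i\Big\|\le\sigma\sqrt{\frac{2\ell}b}+\frac{2B\ell}{3b}.$$
- **Kingman's inequality** (Kingman, 1962). A random walk started at zero, whose i.i.d. increments have mean $-\mu<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\mu)$.
- **Smooth convex functions** (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).$$

For $h\in\mathbb R^d$ and $z=h/\sqrt{h^2+\epsilon}$, we have $\phi(h)=\langle h,z\rangle$ and
$$\|z\|^2\le d,\qquad\sqrt\epsilon\|z\|^2\le\phi(h),\qquad\phi(h)\ge\frac{\|h\|^2}{\sqrt{\|h\|^2+\epsilon}},\qquad\phi(h)\ge\frac{\|h\|_1^2}{\|h\|_1+d\sqrt\epsilon}.\tag{6}$$
The first three inequalities hold term by term, and the last follows from Cauchy–Schwarz.

**Lemma A.1.** *Consider one coordinate of Algorithm 1. For any $h\in\mathbb R$, put $z=h/\sqrt{h^2+\epsilon}$ and $\mathcal E=(\sum_jq_{kj}(g_j-h)^2)^{1/2}$. Then*
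$$|u_k|\le K,\qquad\sqrt{h^2+\epsilon}\,|u_k-z|\le2K\mathcal E .$$
*In particular, $\sqrt\epsilon\,|u_k-z|\le2K\mathcal E$ and $|h(u_k-z)|\le2K|z|\mathcal E$.*

**Proof:** Let $\mu=\sum_jp_{kj}g_j$, $v=(\sum_jq_{kj}g_j^2+\epsilon)^{1/2}$ and $\bar v=\sqrt{h^2+\epsilon}$. Both families of weights sum to one. Cauchy–Schwarz gives $|\mu|\le Kv$ and $|\mu-h|\le K\mathcal E$. Thus $|u_k|\le K$ and $\mu=vu_k$, also when $v=0$.

The triangle inequality in the weighted Euclidean norm gives $|v-\bar v|\le\mathcal E$. The claim now follows from
$$\bar v(u_k-z)=(\mu-h)+u_k(\bar v-v).\qquad\square$$

**Lemma A.2.** *There are $p_0\in(0,1)$ and $C$, depending only on $\beta_1,\beta_2$, with the following property. Let $a,G>0$ and $\epsilon\le G^2$. Run Algorithm 1 on $\mathbb R$, put $x_k=w_k-w_1$, and suppose that*
$$|g_k-a(1-\zeta_k)x_k|\le G,$$
*where the $\zeta_k\ge0$ are i.i.d. with $\mathbb E\zeta_k=1$ and $\mathbb P(\zeta_k>0)\le p_0$. Then $\mathbb E(x_k)_+\le C(G/a+\alpha)$ for every $k$.*

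**Proof:** Define
$$A=\sum_{i\ge0}(1+i)\beta_2^{i/2},\qquad X=16KA\Big(\frac Ga+K\alpha\Big),\qquad Y_k=\sum_{i=0}^{k-1}(1+i)\beta_2^{i/2}\zeta_{k-i}.$$

***Drift above $X$:*** Suppose $x_k\ge X$. Steps have length at most $K\alpha\le x_k$, so $|x_{k-i}-x_k|\le iK\alpha$ and $|x_{k-i}|\le(1+i)x_k$. Therefore
$$|g_{k-i}-ax_k|\le(1+i)(G+aK\alpha+ax_k\zeta_{k-i}).$$
Apply Lemma A.1 with $h=ax_k$. Since $q_{k,k-i}\le\beta_2^i$, we have $\mathcal E\le h(\frac1{16K}+Y_k)$. Since $h\ge16\sqrt\epsilon$, we have $z\ge7/8$. Hence $u_k\ge\frac34-2KY_k$.

This gives $u_k\ge1/2$ when $8KY_k\le1$, and $u_k\ge-K$ always holds. In both cases,
$$u_k\ge\tfrac12-2K\sqrt{8KY_k}.$$
Let $\gamma=\beta_2^{1/8}$. The square root is subadditive and $\sup_i\sqrt{1+i}\,\gamma^i<\infty$. So there is $B\ge1$, depending only on $\beta_1,\beta_2$, such that
$$x_{k+1}-x_k\le\alpha\Big(-\frac12+(1-\gamma)\sum_{i\ge0}\gamma^i\omega_{k-i}\Big)\quad\text{whenever }x_k\ge X,\tag{7}$$
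where $\omega_j=B\sqrt{\zeta_j}$ for $j\ge1$ and $\omega_j=0$ otherwise. Take $p_0=1/(16B^2)$. Then $\mathbb E\omega_1^2=B^2$, and Cauchy–Schwarz gives $\mathbb E\omega_1\le B\sqrt{p_0}=1/4$.

***Bounding the last excursion:*** Fix $J\ge1$ and let
$$S=\max_{0\le r\le J}\sum_{j=J-r+1}^J\Big(\omega_j-\frac12\Big).$$
Kingman's inequality gives $\mathbb ES\le2B^2$. Let $l\le J$ be the last index with $x_l<X$, which exists because $x_1=0$. Then $x_{l+1}\le X+K\alpha$. For every $i\ge0$,
$$\sum_{k=l+1}^J\omega_{k-i}\le\sum_{j=l+1-i}^J\omega_j\le\frac{J-l+i}2+S.$$
Summing (7) over $l<k\le J$ yields
$$x_{J+1}\le X+K\alpha+\alpha\Big(S+\frac{\gamma}{2(1-\gamma)}\Big).$$
The right side is nonnegative, and its expectation is at most $C(G/a+\alpha)$. $\square$

### A.2 Proof of Theorem 3.1

Put $G=2\nu/d$ and $D'=D/d$. It suffices to construct a one-dimensional problem, started at $0$, with initial gap at most $D'$ and $\mathbb E|F'(w_k^{(t)})|\ge G/2$. Indeed, the losses $w\mapsto\sum_if_n(w_i)$ have the same smoothness constant, and every coordinate follows the one-dimensional trajectory.

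Let $Q=\min\{m,\sqrt b\}$ for the first claim and $Q=\min\{m,b\}$ for the second. The hypothesis becomes
$$TQG^2/L\le4c_0D'.\tag{8}$$
We take $c_0\le\min\{p_0,1/8\}$, so that $G^2/L\le D'/2$.

***Large learning rates:*** Suppose $\sum_t\alpha_t\ge6TG/L$. We interpolate a function along a prescribed trajectory, a device used by Cartis et al. (2010).

If every estimate equals $-G$, the steps in outer iteration $t$ have length $\alpha_tG/\sqrt{G^2+\epsilon}\ge\alpha_t/\sqrt2$. Let $0=y_0<\dots<y_{mT}$ be the resulting points. The gaps $r_i=y_i-y_{i-1}$ are non-increasing, and their mean is at least $4G/L$. Take every $f_n=F$, where $F(0)=0$ and
$$F'(w)=\begin{cases}-G,&w\le0,\\-G+L\min_i|w-y_i|,&0\le w\le y_{mT},\\ \min\{0,-G+L(w-y_{mT})\},&w\ge y_{mT}.\end{cases}$$
This derivative is $L$-Lipschitz. By induction, VRADAM visits exactly the points $y_i$, where $|F'|=G$.

It remains to bound $F$ from below. The increments $F(y_i)-F(y_{i-1})=r_i(Lr_i/4-G)$ have a nonnegative total by Cauchy–Schwarz. All negative increments come after the nonnegative ones, so $F(y_i)\ge0$ for every $i$.

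On the first half of the gap following $y_i$, we have $F\ge F(y_i)-G^2/(2L)$. The same bound holds to the right of $y_{mT}$. On the second half of each gap $F$ is concave, so its minimum is at an endpoint. Finally, $F\ge0$ to the left of $0$. Hence $\inf F\ge-G^2/(2L)\ge-D'$.

***Small learning rates:*** Suppose $\sum_t\alpha_t<6TG/L$. Put $W=D'/(2G)$ and
$$F'(w)=\min\{0,\,-G+\tfrac L2(w-W)_+\}.$$
Then $|F'|\le G$ and $F(0)-\inf F=D'/2+G^2/L\le D'$.

Let $n_0=\lfloor p_0N/b\rfloor\ge1$ and $\pi=n_0/N$, so that $p_0/(2b)\le\pi\le p_0/b$. Define
$$f_n(w)=F(w)+\frac a2\Big(1-\frac{\mathbf 1\{n\le n_0\}}{\pi}\Big)w^2 .$$
These losses average to $F$. The added curvatures have mean square at most $a^2/\pi$ and absolute value at most $a/\pi$. Thus $a=L\sqrt\pi/2$ gives mean-square $L$-smoothness, and $a=L\pi/2$ gives individual $L$-smoothness. In the two cases, $G/a$ is $O(\sqrt b\,G/L)$ and $O(bG/L)$, respectively.

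The VRADAM estimate is
$$g_k=F'(w_k)+a(1-\zeta_k)(w_k-\widetilde w_t),$$
where $b\pi\zeta_k$ counts the indices in $\mathcal B_k$ that are at most $n_0$. We have $\mathbb E\zeta_k=1$ and $\mathbb P(\zeta_k>0)\le b\pi\le p_0$. Apply Lemma A.2 in each outer iteration, and also use $|u_k|\le K$. For some $C'$ depending only on $\beta_1,\beta_2$, this gives
$$\mathbb E(w_k^{(t)})_+\le\min\Big\{Km\sum_{j=1}^T\alpha_j,\ C\sum_{j=1}^T\Big(\frac Ga+\alpha_j\Big)\Big\}\le\frac{C'TQG}L\le8c_0C'W,$$
where the last step uses (8). For $c_0\le1/(16C')$, Markov's inequality gives $\mathbb P(w_k^{(t)}\le W)\ge1/2$. On this event $|F'(w_k^{(t)})|=G$. $\square$

### A.3 Proof of Theorem 4.1

From now on, write $h_k=\nabla F(w_k)$, $e_k=g_k-h_k$ and $z_k=h_k/\sqrt{h_k^2+\epsilon}$. Define
$$Z=\sum_k\|z_k\|^2,\qquad E_k=\sum_{j\le k}q_{kj}\|g_j-h_k\|^2,\qquad E=\sum_kE_k,\qquad R=2K\sqrt{ZE}+\frac{L\alpha}2U.$$
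Lemma A.1 and Cauchy–Schwarz give $|\langle h_k,u_k\rangle-\phi(h_k)|\le2K\|z_k\|\sqrt{E_k}$. Smoothness gives
$$|F(w_k)-F(w_{k+1})-\alpha\langle h_k,u_k\rangle|\le\tfrac12L\alpha^2\|u_k\|^2.$$
Summing these bounds proves (3). Lemma A.1 and (6) also give
$$Z\le dJ,\qquad U\le K^2dJ,\qquad\sqrt\epsilon Z\le\Phi,\qquad\epsilon U\le2\epsilon Z+8K^2E.\tag{9}$$

***Bounding $E$:*** Let $\tau=1/(1-\beta_2)$. We have $q_{kj}\le\beta_2^{k-j}$ and
$$\|g_j-h_k\|^2\le2\|e_j\|^2+2L^2\alpha^2(k-j)\sum_{l=j}^{k-1}\|u_l\|^2.$$
For a fixed lag $i=k-j$, each index $l$ occurs in at most $i$ of these sums. Since $\sum_ii^2\beta_2^i\le2\tau^3$, condition (2) yields
$$E\le2\tau\sum_k\|e_k\|^2+4\tau^3L^2\alpha^2U\le\eta^2U+\eta(\Phi+\sqrt\epsilon U),\tag{10}$$
where $\eta=3\tau^{3/2}\rho L\alpha=s/(1000K^3)$. Note that $L\alpha\le\eta$.

***The case $s\le K\sqrt\epsilon$:*** Here $\epsilon>0$ and $\eta\le\sigma\sqrt\epsilon$, with $\sigma=1/(1000K^2)$. Put $x=E/\sqrt\epsilon$ and $y=\sqrt\epsilon U$. By (9) and (10),
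$$x\le\sigma\Phi+2\sigma y,\qquad y\le2\Phi+8K^2x.$$
Thus $x\le5\sigma\Phi+0.016x$, which gives $x\le6\sigma\Phi$ and $y\le3\Phi$. Consequently,
$$R\le2K\sqrt{\Phi x}+\tfrac12\sigma y\le(2\sqrt{0.006}+0.0015)\Phi\le\Phi/4.$$

***The case $s>K\sqrt\epsilon$:*** Here $\sqrt\epsilon\le1000K^2\eta$, so (9) and (10) give $E\le\eta\Phi+1001K^4\eta^2dJ$. Hence
$$R\le2K\sqrt{\eta dJ\Phi}+64K^3\eta dJ+\tfrac12K^2\eta dJ\le\frac\Phi4+69K^3\eta dJ\le\frac\Phi4+\frac{dJs}{14}.$$
This proves (4).

Inequalities (9) and (10) are linear in $Z,E,U,\Phi$, and $\mathbb E\sqrt{ZE}\le\sqrt{\mathbb EZ\,\mathbb EE}$. The same calculation therefore applies to the expectations. $\square$

### A.4 Proof of Lemma 5.2

Fix an outer iteration with learning rate $\alpha$. Put $x_k=w_k-w_1$ and
$$\sigma_k^2=\frac1N\sum_n\|\nabla f_n(w_k)-\nabla f_n(w_1)\|^2\le L^2\|x_k\|^2 .$$
Cauchy–Schwarz gives $\sum_{k\le m}\|x_k\|^2\le m^2\alpha^2U$.

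**(a)** For every batch, $\|e_k\|\le2L\|x_k\|$. Thus (2) holds for $\rho\ge2m$.

**(b)** Given the past, $e_k$ is an average of $b$ independent centered vectors. Each has norm at most $2L\|x_k\|$ and second moment at most $\sigma_k^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all $mT$ steps satisfy
$$\|e_k\|\le\sigma_k\sqrt{\frac{2\ell}b}+\frac{4\ell}{3b}L\|x_k\|.\tag{11}$$
If $\ell\le b$, this implies $\|e_k\|\le3L\|x_k\|\sqrt{\ell/b}$. If $\ell>b$, the same bound follows from (a). Thus (2) holds for $\rho\ge3m\sqrt{\ell/b}$.

**(c)** Convexity gives $F(w_j)-F(w_{j+1})\le\alpha\langle h_j,u_j\rangle$. Averaging the inequality for smooth convex functions over $n$, we obtain
$$\sigma_k^2\le2L\big(F(w_1)-F(w_k)+\langle h_k,x_k\rangle\big)\le2L\alpha\sum_{j<k}\langle h_j-h_k,u_j\rangle .$$
In one coordinate, $|h|\le hz+\sqrt\epsilon|z|$. For $|u|\le K$, it follows that $|hu|\le Khz+\frac12\sqrt\epsilon(z^2+u^2)$. By (6), for all indices $l,j$,
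$$|\langle h_l,u_j\rangle|\le\tfrac32K\big(\phi(h_l)+\sqrt\epsilon\|u_j\|^2\big).$$
Therefore $\sum_k\sigma_k^2\le6KL\alpha m(\Phi+\sqrt\epsilon U)$. Squaring (11) and summing gives
$$\sum_k\|e_k\|^2\le\frac{24K\ell m}{b}L\alpha(\Phi+\sqrt\epsilon U)+\Big(\frac{2\ell m}{b}L\alpha\Big)^2U.$$
Thus (2) holds for $\rho\ge24K\ell m/b$.

**(d)** Independence of the sampled indices gives $\mathbb E\|e_k\|^2\le L^2\mathbb E\|x_k\|^2/b$. Thus (2) holds in expectation for $\rho\ge m/\sqrt b$. This argument applies to either option. $\square$

### A.5 Proofs of Theorem 5.3 and Corollary 5.4

**Proof of Theorem 5.3:** Work on the event of Lemma 5.2. Write $\Delta_t=F(\widetilde w_t)-F^*$ and $\lambda=\theta Q/(d\kappa)\le\theta$. In outer iteration $t$, apply Theorem 4.1 with $\rho=m/Q$ and $s=\max\{\sqrt\epsilon,\sqrt{cD_t}/d\}$. We claim that
$$\alpha_t(\Phi+R)\ge M_t:=\Delta_t\min\Big\{\frac12,\frac{\alpha_tmc}{\sqrt{c\Delta_t+\epsilon}}\Big\}.$$
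If $F(w_k)-F^*<\Delta_t/2$ for some $k\le m$, then (3) gives $\alpha_t(\Phi+R)\ge\Delta_t/2$. Otherwise, the PL inequality gives $\|h_k\|^2\ge c\Delta_t$ for all $k\le m$, and (6) gives $\Phi\ge mc\Delta_t/\sqrt{c\Delta_t+\epsilon}$. This proves the claim.

By (3), $\Delta_{t+1}\le\Delta_t-\alpha_t(\Phi-R)$. Combining the identity
$$\Phi-R=\tfrac35(\Phi+R)-\tfrac85(R-\Phi/4)$$
with (4), we obtain
$$\Delta_{t+1}\le\Delta_t-\frac35M_t+\frac4{35}\alpha_tdms\,\mathbf 1\{s>\sqrt\epsilon\}.\tag{12}$$

Assume inductively that $\Delta_t\le D_t$. Then $\sqrt{c\Delta_t+\epsilon}\le\sqrt2\,ds$. Since $\alpha_tmc=\theta Qs/\kappa$, we get $M_t\ge\lambda\Delta_t/\sqrt2$. If $s>\sqrt\epsilon$, then $\alpha_tdms=\lambda D_t$. Hence
$$\Delta_{t+1}\le\Big(1-\frac{3\lambda}{5\sqrt2}+\frac{4\lambda}{35}\Big)D_t\le\Big(1-\frac\lambda4\Big)D_t=D_{t+1}.$$

If $cD_t\le\epsilon$, then $s=\sqrt\epsilon$ and the last term of (12) vanishes. Moreover, $M_t\ge\Delta_t\min\{1/2,\theta Q/(\sqrt2\kappa)\}$. This gives the second statement. $\square$

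**Proof of Corollary 5.4:** In the general case, take
$$m=Q=\lfloor\min\{d\kappa,(N/\ell)^{1/3}\}\rfloor,\qquad b=\lceil9\ell m^2\rceil.$$
For convex losses, take
$$m=Q=\lfloor\min\{d\kappa,(N/\ell)^{1/2}\}\rfloor,\qquad b=\lceil24K\ell m\rceil.$$
In both cases $mb=O(N)$. Let $T=\lceil\frac{4d\kappa}{\theta Q}\log(D/\nu)\rceil$, so that $D_{T+1}\le\nu$. Since $mT\le5d\kappa\log(D/\nu)/\theta$, we have $\ell\ge\log(2mT/\delta)$, and Theorem 5.3 applies. The total cost is $O(NT)$, which gives the stated bounds. Once $cD_t\le\epsilon$, a halving takes $O(1+\kappa/Q)$ outer iterations. $\square$

### A.6 Proof of Theorem 5.5

In outer iteration $t$, put $a_t=m\alpha/t$ and $r=\max_{k\le m+1}\|w_k-w_1\|$. Every batch satisfies $\|g_j-h_1\|\le Lr$. Applying Lemma A.1 with reference $h_1$ gives
$$\sqrt\epsilon\|u_k-z_1\|\le2KLr,\qquad\langle h_1,u_k\rangle\ge\phi(h_1)-2KLr\|z_1\|.$$
Smoothness between $w_1$ and $w_{m+1}$ then gives
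$$\Delta_{t+1}\le\Delta_t-a_t\phi(h_1)+2KLa_tr\|z_1\|+\tfrac12Lr^2.\tag{13}$$

***The case $\epsilon>0$:*** Put $\chi_t=2KLa_t/\sqrt\epsilon$, and choose $t_0$ so that $\chi_t\le1/6$ for $t\ge t_0$. For these $t$, the bound $r\le a_t\|z_1\|+\chi_tr$ gives
$$r\le\frac{a_t\|z_1\|}{1-\chi_t}\le2a_t\|z_1\|.\tag{14}$$
By (6), the last two terms of (13) total at most $3\chi_ta_t\phi(h_1)$. Using (6) and the PL inequality,
$$\Delta_{t+1}\le\Delta_t\exp\Big(-\frac{(1-3\chi_t)\,2cm\alpha}{t\sqrt{2c\Delta_t+\epsilon}}\Big).$$
This first shows that $\Delta_t\le\Delta_{t_0}$, and then that $\Delta_t=O(t^{-\gamma})$ for some $\gamma>0$. The exponent on the right is therefore
$$-\frac{2cm\alpha}{t\sqrt\epsilon}+O(t^{-2}+t^{-1-\gamma}).$$
The error terms are summable, which proves the upper bound.

***Sharpness:*** Take every $f_n(w)=\frac c2\|w\|^2$. Then $\|z_1\|\le c\|\widetilde w_t\|/\sqrt\epsilon$, and (14) gives
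$$\|\widetilde w_{t+1}\|\ge\Big(1-\frac{cm\alpha}{t\sqrt\epsilon(1-\chi_t)}\Big)\|\widetilde w_t\|\qquad(t\ge t_0).$$
Each factor is positive because $c\le L$ and $\chi_t\le1/6$. If $\|\widetilde w_1\|>K\sqrt d\sum_{t<t_0}a_t$, then $\widetilde w_{t_0}\ne0$. Multiplying the factors gives $\Delta_T=\Omega(T^{-2cm\alpha/\sqrt\epsilon})$.

***The case $\epsilon=0$:*** Put $y_t=\sqrt{\Delta_t}$ and $B=3K^2Ld$. Since $r\le a_tK\sqrt d$, inequalities (6) and (13) give
$$y_{t+1}^2\le y_t^2-\sqrt{2c}\,a_ty_t+Ba_t^2.$$
If $\sqrt{2c}\,y_t\ge2Ba_t$, then $y_{t+1}\le y_t-\sqrt{2c}\,a_t/4$. Otherwise $y_{t+1}\le B'a_t$, where $B'=\sqrt{2B^2/c+B}$. The second case occurs infinitely often because $\sum_ta_t=\infty$.

For all large $t$, we have $B'a_{t-1}-\sqrt{2c}\,a_t/4\le B'a_t$. So once $y_t\le B'a_{t-1}$ holds at a large index, it holds at every later index. Thus $\Delta_T=O(T^{-2})$. $\square$

### A.7 Proofs of Theorems 5.6 and 5.7

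For the SVRG estimator, Lemma 5.2(d) gives (2) in expectation with $\rho=m/Q$. For estimator (5), $e_k$ is a martingale with $e_1=0$ and
$$\mathbb E\|e_k-e_{k-1}\|^2\le\frac{L^2\alpha^2}{b}\,\mathbb E\|u_{k-1}\|^2.$$
Thus $\sum_{k\le m}\mathbb E\|e_k\|^2\le(m/b)L^2\alpha^2\,\mathbb EU$. This gives (2) in expectation with $\rho=m/Q$ and $Q=\min\{m,\sqrt{mb}\}$. The rest of the proof is the same for both estimators.

Let $s=\max\{\sqrt\epsilon,\nu/d\}$. For Option (A), apply Theorem 4.1 to each outer iteration and sum. For Option (B), add the conditions (2) and apply the theorem once, with $J=mT$. In either case,
$$\frac34\,\mathbb E\phi(\nabla F(\widehat w))\le\frac{LD}{\theta QsT}+\frac{ds}{14}\mathbf 1\{s>\sqrt\epsilon\}.\tag{15}$$

When the indicator equals one, $ds=\nu$. The first condition on $T$ therefore gives $\mathbb E\phi(\nabla F(\widehat w))\le3\nu^2/(7ds)$. The function $\psi(y)=y^2/(y+ds)$ is convex and increasing on $[0,\infty)$, and $\nu\le ds$. By (6) and Jensen's inequality,
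$$\psi\big(\mathbb E\|\nabla F(\widehat w)\|_1\big)\le\frac{3\nu^2}{7ds}<\frac{\nu^2}{2ds}\le\psi(\nu).$$
This proves the first claim.

If $\nu\le\sqrt\epsilon$, then $s=\sqrt\epsilon$. The second condition on $T$ and (15) give $\mathbb E\phi(\nabla F(\widehat w))\le\nu^2/(3s)$. Since (6) implies $\phi(h)\ge\|h\|^2/(\|h\|+s)$, the same argument with $\psi(y)=y^2/(y+s)$ proves the second claim. $\square$
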